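\documentclass[aps,pra,twocolumn,amsfonts,amsmath,floatfix]{revtex4}
\usepackage{amssymb,times}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{A short proof that concentration implies recovery of nearly sparse Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shabani, Mohseni, Lloyd, Kosut and Rabitz showed that $l_1$ minimization estimates a nearly $s$-sparse Hamiltonian of a $d$-dimensional system from $\mathcal{O}(s\log(d^4/s))$ noisy linearized measurements, provided that the random measurement matrix obeys a concentration inequality. The implied constant depends on the parameters of that inequality. We give a short, self-contained proof of this theorem. Concentration is applied to the integer points of an $l_1$ ball, and one expectation, computed by Maurey's sampling method, turns this into a bound for all vectors. The proof needs no covering net, no restricted isometry property and no decomposition of the error into blocks. It has explicit constants and uses concentration at a single distortion $\delta$, which can be any number in $(0,1)$.
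\end{abstract}
\maketitle

\section{Introduction}

The Hamiltonian of a many-body quantum system has exponentially many coefficients, but in a suitable basis most of them are often negligible. Shabani \textit{et al.}~\cite{SMLKR} proposed to find the significant ones by compressed sensing. At short times the outcomes of random experiments are approximately linear in the coefficients. Their main theorem says that if this random linear map preserves the length of each fixed vector with high probability, then a convex program recovers every nearly sparse Hamiltonian from few outcomes.

The difficulty is to pass from a hypothesis about one vector at a time to a conclusion about all vectors at once. Ref.~\cite{SMLKR} does so by quoting theorems of Baraniuk \textit{et al.}~\cite{BDDW} and Cand\`es~\cite{Candes}. Written out, the argument has four stages: (1) A net of the unit sphere is built on every small support, and its size is bounded for use in a union bound. (2) An approximation argument extends the estimate from the nets to all sparse vectors, giving the restricted isometry property (RIP). (3) The RIP is converted into a bound on inner products. (4) The estimation error is sorted and cut into sparse blocks, whose contributions are summed and combined with the optimality of the estimate.

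This is still the standard route. The 2026 survey~\cite{CMR} goes through the RIP and describes stages (1) and (2) as probably the simplest way to establish it. Cai and Zhang~\cite{CZ} replaced the blocks of stage (4) by a decomposition of a polytope. The work closest to ours is that of Oliveira~\cite{Oliveira} and of Lecu\'e and Mendelson~\cite{LM}, who use Maurey's sampling method~\cite{Pisier} to transfer a lower bound from sparse vectors to all vectors. This takes the place of the inner products and the blocks. Its input, however, is a bound on the whole continuum of sparse vectors, which needs its own proof by nets, PAC-Bayesian estimates or VC theory. Other proofs avoid the RIP by assuming more structure, such as Gaussian entries~\cite{RV} or independent rows~\cite{CP,DLR}.

In this work we observe that the bound on all sparse vectors is unnecessary. Maurey's random sums are integer vectors, and there are few enough of them to apply concentration to each one. Stages (1) and (2) then disappear as well. What remains is one expectation, one binomial coefficient and the triangle inequality. The complete proof is in Secs.~\ref{sec:enc} and~\ref{sec:main}, and it quotes no other theorem.

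The individual ingredients are known. The expectation is the one computed in Lemma~5.1 of Ref.~\cite{Oliveira} and Lemma~2.7 of Ref.~\cite{LM}. It also gives the error bound for minimizing a quadratic form over a grid in the simplex~\cite{BdK,Nesterov,dKLS}. Counting Maurey's sums is a classical way to bound covering numbers~\cite{Carl}, and random rounding to a lattice has been used to discretize the sphere~\cite{KL,Livshyts}. The final decoding step follows Refs.~\cite{CRT,KT,CM}. Our contribution is to combine these into a direct passage from concentration to recovery, which to our knowledge has not appeared before.

\section{Linearized dynamical equations}

Write $H=\sum_{\alpha=1}^N (h_0)_\alpha\Gamma_\alpha$ in an orthogonal family of Hermitian operators, so that $h_0\in\R^N$. The identity is left out because it has no effect on the dynamics. Complex coefficients are treated in Appendix~\ref{app:complex}, and notation is collected in Appendix~\ref{app:norms}.

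In the $j$th of $m$ experiments, a state $|\psi_j\rangle$ evolves for a time $t$ and an observable $M_j$ is measured. Let $p'_j$ be the observed change in its expectation value, divided by $\sqrt m$. To first order in $t$ we have $p'=\Phi h_0$, where
\begin{equation}
\Phi_{j\alpha}=\frac{it}{\sqrt m}\,\langle\psi_j|[\Gamma_\alpha,M_j]|\psi_j\rangle .
\label{Phi}
\end{equation}
As in Ref.~\cite{SMLKR}, the noise and the linearization error are together bounded by a threshold $\epsilon\ge0$:
\begin{equation}
\|p'-\Phi h_0\|_2\le\epsilon .
\label{noise}
\end{equation}
The estimate $h^\star$ is any solution of
\begin{equation}
\text{minimize } \|h\|_1\quad\text{subject to } \|p'-\Phi h\|_2\le\epsilon .
\label{decoder}
\end{equation}
Let $h_0(s)$ agree with $h_0$ on a set $S$ of at most $s$ indices and vanish elsewhere. One normally keeps the largest coefficients, but the results hold for every such $S$.

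\section{Compressed estimation from a finite test set}
\label{sec:enc}

From now on $\Phi$ is any random matrix in $\C^{m\times N}$; the form (\ref{Phi}) plays no role. The hypothesis is that for some $\delta\in(0,1)$ and $c>0$, each fixed $x\in\R^N$ satisfies
\begin{equation}
\text{Prob}\Big\{\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\delta\|x\|_2^2\Big\}\le 2e^{-cm}.
\label{conc}
\end{equation}
This is the concentration inequality (6) of Ref.~\cite{SMLKR} at one value of $\delta$, with $c=c_0(\delta+c_1)^2$ in the notation used there.

For an integer $k\ge2$, let $T_k$ be the set of sums of $k$ vectors chosen, with repetition, from $\{0,\pm e_1,\dots,\pm e_N\}$. These are the integer vectors of $l_1$ norm at most $k$. A matrix that behaves well on this finite set obeys a lower bound everywhere.

\medskip
\noindent\textbf{Lemma.} \textit{Suppose that $\big|\|\Phi z\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $z\in T_k$. Then for all $v\in\R^N$,}
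\begin{equation}
(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2+\frac{2\delta}{k-1}\|v\|_1^2 .
\label{lemma}
\end{equation}

\noindent\textit{Proof.} The quadratic form
\[
Q(x)=\|\Phi x\|_2^2-(1-\delta)\|x\|_2^2
\]
is nonnegative on $T_k$, and $Q(\pm e_\alpha)\le2\delta$. By homogeneity we may assume $\|v\|_1=1$. Let $X_1,\dots,X_k$ be independent random vectors, each equal to $\mathrm{sgn}(v_\alpha)e_\alpha$ with probability $|v_\alpha|$. Each has mean $v$, and their sum always lies in $T_k$. When $Q$ of the sum is expanded, each of the $k(k-1)$ cross terms has mean $Q(v)$ by independence. Therefore
\begin{align}
0\le\E\,Q(X_1+\dots+X_k)&=k(k-1)Q(v)+k\,\E\,Q(X_1)\notag\\
&\le k(k-1)Q(v)+2\delta k .
\label{identity}
\end{align}
Dividing by $k(k-1)$ gives (\ref{lemma}). \hfill$\square$

\section{Algorithm efficiency}
\label{sec:main}

\noindent\textbf{Theorem.} \textit{Let the random matrix $\Phi\in\C^{m\times N}$ satisfy (\ref{conc}) for some $\delta\in(0,1)$ and $c>0$. Let $1\le s\le N$ and
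\begin{equation}
m\ge\frac{136}{c(1-\delta)}\,s\log\frac{2N}{s}.
\label{m}
\end{equation}
Then with probability at least $1-2e^{-cm/2}$, simultaneously for all $h_0\in\R^N$ and all $p',\epsilon$ satisfying (\ref{noise}), every solution $h^\star$ of (\ref{decoder}) obeys}
\begin{equation}
\|h^\star-h_0\|_2\le\frac{\|h_0(s)-h_0\|_1}{\sqrt s}+\frac{4\epsilon}{\sqrt{1-\delta}} .
\label{error}
\end{equation}

\noindent\textit{Proof. Encoding.} Take $k=1+\lceil 32s/(1-\delta)\rceil$, so that $32s\le k\le34s/(1-\delta)$. Counting multisets of size $k$ from $2N+1$ objects gives
\[
|T_k|\le\binom{2N+k}{k}\le\Big(e+\frac{eN}{16s}\Big)^{k}\le\Big(\frac{2N}{s}\Big)^{2k}\le e^{cm/2}.
\]
The third inequality uses $N/s\ge1$ and $17e/16<4$, and the fourth uses (\ref{m}). By (\ref{conc}) and a union bound, the hypothesis of the Lemma fails with probability at most $2e^{-cm/2}$. Fix a $\Phi$ for which it holds. Since $2\delta/(k-1)\le(1-\delta)/(16s)$, taking square roots in (\ref{lemma}) gives
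\begin{equation}
\|v\|_2\le\frac{\|\Phi v\|_2}{\sqrt{1-\delta}}+\frac{\|v\|_1}{4\sqrt s}\qquad\text{for all }v .
\label{width}
\end{equation}

\textit{Decoding.} Put $v=h^\star-h_0$ and $\sigma=\|h_0(s)-h_0\|_1$. Both $h_0$ and $h^\star$ are feasible in (\ref{decoder}), so $\|\Phi v\|_2\le2\epsilon$. By the minimality of $h^\star$ and the triangle inequality on $S$ and on its complement,
\begin{align*}
\|h_0(s)\|_1+\sigma&=\|h_0\|_1\ge\|h_0+v\|_1\\
&\ge\|h_0(s)\|_1-\|v_S\|_1+\|v_{S^c}\|_1-\sigma .
\end{align*}
Hence
\begin{equation}
\|v\|_1\le2\|v_S\|_1+2\sigma\le2\sqrt s\,\|v\|_2+2\sigma .
\label{cone}
\end{equation}
Substituting in (\ref{width}) yields
\[
\|v\|_2\le\frac{2\epsilon}{\sqrt{1-\delta}}+\frac{\|v\|_2}{2}+\frac{\sigma}{2\sqrt s},
\]
which rearranges to (\ref{error}). \hfill$\square$

\section{Relation to the original statement}

The matrix in Ref.~\cite{SMLKR} has $d^2$ columns where it is introduced and $d^4$ columns in the main theorem. Both cases are covered. A Hamiltonian has at most $d^2$ coefficients, so $s\le d^2\le d^4/2$, and then $\log(2N/s)\le2\log(d^4/s)$ for every $N\le d^4$. Thus $m\ge c_2s\log(d^4/s)$ implies
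\[
\|h^\star-h_0\|_2\le\frac{d_1}{\sqrt s}\|h_0(s)-h_0\|_1+d_2\epsilon
\]
with probability at least $1-2e^{-c_3m}$, where
\[
c_2=\frac{272}{c(1-\delta)},\quad c_3=\frac c2,\quad d_1=1,\quad d_2=\frac{4}{\sqrt{1-\delta}} .
\]
This is the main theorem of Ref.~\cite{SMLKR}, with the restriction $\delta<\sqrt2-1$ relaxed to $\delta<1$.

The original statement calls its hypothesis a concentration inequality, but the equation number it gives is that of the RIP, Eq.~(5) there. If the RIP itself is taken as the hypothesis, the assertion becomes the deterministic theorem of Ref.~\cite{Candes}. Appendix~\ref{app:rip} proves this reading too, by the same sampling and for all $\delta<1/\sqrt3$. The proof above does not use that appendix.

\section{Outlook}

We have derived the recovery guarantee from the behavior of the measurement matrix on one explicit finite set. As in Ref.~\cite{SMLKR}, concentration is a hypothesis of the theorem. The number of configurations is $\mathcal{O}(s\log d)$ when $c$ and $1-\delta$ stay bounded away from zero as the system grows, and we make no claim that a particular ensemble of local states and observables has this property. For the study of such ensembles it may help that the proof uses little of (\ref{conc}): the lower tail on $T_k$, and the upper tail on the $N$ basis vectors. The numerical constants have not been optimized.

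\appendix

\section{Vectors and norms}
\label{app:norms}

We write $\langle x,y\rangle=x^\dagger y$, $\|x\|_2=\sqrt{x^\dagger x}$, $\|x\|_1=\sum_\alpha|x_\alpha|$ and $\|x\|_\infty=\max_\alpha|x_\alpha|$. The standard basis vectors are $e_\alpha$, and $\mathrm{sgn}(u)=u/|u|$ for $u\ne0$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. A vector is $s$-sparse if it has at most $s$ nonzero entries. Logarithms are natural. The count of $T_k$ uses $\binom nk\le n^k/k!\le(en/k)^k$.

\section{Complex coefficients}
\label{app:complex}

Suppose that the coefficients range over $\C^N$ and that (\ref{conc}) holds for each $x\in\C^N$. Then the Theorem remains true with the constant in (\ref{m}) doubled.

Indeed, associate with $v\in\C^N$ the vector $\tilde v=(\mathrm{Re}\,v,\mathrm{Im}\,v)\in\R^{2N}$, and put $\tilde\Phi=(\Phi,\,i\Phi)$. Then $\tilde\Phi\tilde v=\Phi v$, $\|\tilde v\|_2=\|v\|_2$ and $\|\tilde v\|_1\le\sqrt2\|v\|_1$. The encoding step for $\tilde\Phi$, with $(2N,2s)$ in place of $(N,s)$, therefore gives (\ref{width}) for all $v\in\C^N$. The decoding step is unchanged.

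\section{Recovery from the RIP}
\label{app:rip}

The coefficients here may be real or complex.

\medskip
\noindent\textit{Suppose that a fixed matrix $\Phi$ satisfies $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $2s$-sparse $x$, with $\delta<1/\sqrt3$. If (\ref{noise}) holds, then every solution of (\ref{decoder}) obeys
\begin{equation}
\|h^\star-h_0\|_2\le\frac{2\sqrt2}{1-\sqrt3\,\delta}\Big(\frac{\sigma}{\sqrt s}+\sqrt{1+\delta}\;\epsilon\Big),
\label{riperror}
\end{equation}
where $\sigma=\|h_0(s)-h_0\|_1$.}

\medskip
The $2s$-sparse vectors are the differences of $s$-sparse ones, so the hypothesis is Eq.~(5) of Ref.~\cite{SMLKR}. The threshold $1/\sqrt3$ lies between the value $\sqrt2-1$ required there and the sharp value $1/\sqrt2$ of Cai and Zhang~\cite{CZ}. Like them, we write the tail of the error as an average of sparse vectors. Independent sampling takes the place of their polytope lemma.

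\medskip
\noindent\textit{Proof.} If $x$ and $y$ are supported in a common set of at most $2s$ indices, then
\begin{equation}
\mathrm{Re}\langle x,y\rangle\le\mathrm{Re}\langle\Phi x,\Phi y\rangle+\delta\|x\|_2\|y\|_2 .
\label{polar}
\end{equation}
To see this, normalize $x$ and $y$, apply the hypothesis to $x+y$ and $x-y$, and subtract.

Write $v=h^\star-h_0=a+b$, where $a$ keeps the $s$ entries of $v$ of largest modulus. Put $r=\|a\|_2+2\sigma/\sqrt s$. The bounds $\|\Phi v\|_2\le2\epsilon$ and (\ref{cone}) hold for any matrix. Since $\|v_S\|_1\le\|a\|_1$, the first inequality in (\ref{cone}) gives $\|b\|_1\le\|a\|_1+2\sigma\le\sqrt s\,r$. Also $\|b\|_\infty\le r/\sqrt s$, so $\|b\|_2\le r$ and $\|v\|_2\le\sqrt2\,r$.

Sample $X_1,\dots,X_s$ from $b/\|b\|_1$ as in the Lemma, and set $Z=\|b\|_1(X_1+\dots+X_s)/s$. If $b=0$, set $Z=0$. Then $Z$ is $s$-sparse, its support is disjoint from that of $a$, and $\E Z=b$. The expansion used in (\ref{identity}) gives
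\[
\E\|a+Z\|_2^2=\|a\|_2^2+\frac{s-1}{s}\|b\|_2^2+\frac{\|b\|_1^2}{s}\le3r^2 .
\]
Apply (\ref{polar}) to $x=a$ and $y=a+Z$, and take expectations:
\begin{align*}
\|a\|_2^2&\le\mathrm{Re}\langle\Phi a,\Phi v\rangle+\sqrt3\,\delta r\|a\|_2\\
&\le\big(2\sqrt{1+\delta}\;\epsilon+\sqrt3\,\delta r\big)\|a\|_2 .
\end{align*}
Thus $r-2\sigma/\sqrt s=\|a\|_2\le2\sqrt{1+\delta}\;\epsilon+\sqrt3\,\delta r$. Solving for $r$ and using $\|v\|_2\le\sqrt2\,r$ gives (\ref{riperror}). \hfill$\square$

\end{document}
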